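# Lower Bounds for Information Criteria in Learning Binary Stochastic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MDL (Minimum Description Length) algorithm selects a stochastic rule by minimizing the negative log-likelihood plus a penalty fixed before the examples are seen. This paper studies how much the best hypothesis space and penalty can gain when the distribution of attribute vectors is unknown. For each $p>2$ we construct a class of binary stochastic rules with finite partitioning, with all probabilities in $[1/4,3/4]$. Its optimal Hellinger error from $N$ examples is $\Theta(N^{-2/(p+2)})$, while maximum likelihood attains $O(N^{-1/p})$. Every penalized criterion whose hypotheses lie in the class has worst-case error $\Omega(N^{-1/p})$. A criterion that penalizes partitions and fits their probabilities freely, as Yamanishi's MDL algorithm does, cannot learn the class with any family of partitions. For arbitrary hypotheses with probabilities at least $N^{-2}$, we prove two further bounds, up to logarithmic factors. The worst-case error is at least $N^{-1/p}$ unless the criterion overfits. For $p>6$, it is at least $N^{-1/(p-2)}$ if the criterion keeps the MDL algorithm's target-dependent rate on one fixed two-cell partition. Allowing the hypothesis space to depend on the observed attribute vectors removes all these obstacles.

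**Keywords.** Stochastic rules, MDL principle, penalized likelihood, method of sieves, sample complexity, lower bounds

## 1. Introduction

Yamanishi (1992) extended the PAC model to stochastic rules, that is, conditional distributions of a class $Y$ given an attribute vector $X$. A learner must approximate the target rule under every distribution $Q$ of $X$. For rules with finite partitioning, he proved target-dependent and worst-case upper bounds for an MDL algorithm. He compared it with maximum likelihood (ML) and other information criteria through their upper bounds. Lower bounds, and classes with infinitely many partitions, were left open.

In that algorithm the hypothesis space and the code are chosen without looking at the attribute vectors. When $Q$ is known, this costs little. ML can converge too slowly on large classes (Birgé & Massart, 1993), but under standard entropy and boundedness conditions a sieve or penalty restores the optimal rate (Barron & Cover, 1991; Wong & Shen, 1995; Barron, Birgé & Massart, 1999). When $Q$ is unknown, optimal rates have been obtained using covers built from the sample (Rakhlin, Sridharan & Tsybakov, 2017; Bilodeau, Foster & Roy, 2023). These results do not say whether a sieve or penalty fixed in advance could do as well.

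The purpose of this paper is to prove lower bounds that hold for all such penalties at once. For $p>2$ we construct a class $C_p$ on a countable domain. The following table gives the sample size needed for Hellinger error $\epsilon$ with confidence $1/2$. A tilde hides logarithmic factors, and *smoothed* means that all predicted probabilities are at least $N^{-2}$.

| Algorithm | Sample size | Theorem |
|---|---|---|
| MDL with hypotheses chosen from the attribute vectors | $O(\epsilon^{-(p+2)/2})$ | 1 |
| ML over $C_p$ | $O(\epsilon^{-p})$ | 1 |
| Any subset of $C_p$, any penalty | $\Omega(\epsilon^{-p})$ | 2 |
| Any partitions with freely fitted probabilities, any penalty on partitions | infinite | 3 |
| Any smoothed criterion with error below $N^{-3/4}$ on a fixed two-cell model ($p>6$) | $\tilde\Omega(\epsilon^{-(p-2)})$ | 4 |
| Any smoothed criterion that overfits by at most $N^{1-1/p}/10$ nats | $\tilde\Omega(\epsilon^{-p})$ | 5 |

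For large $p$, the finite lower bounds are nearly the square of the optimal sample size. The restrictions in each row matter to our proofs, and Section 7 describes the criteria that remain uncovered.

The closest earlier lower bounds concern deterministic classification. Daniely and Shalev-Shwartz (2014) showed that proper learning can fail with unboundedly many classes. Asilis et al. (2024) and Hou (2026) showed that local regularization can fail in that setting, and the former showed that local regularizers which see the unlabeled sample suffice. Alon, Hanneke, Holzman and Moran (2021) used communication complexity to construct a partial concept class of VC dimension one with no completion of finite VC dimension. Our rules, in contrast, are binary, defined everywhere and have bounded likelihood ratios, and ML itself learns them.

Our main tool, Lemma 3, is an elementary, scale-sensitive counterpart of the theorem of Alon et al. Any family that approximates $C_p$ even to constant accuracy inherits its ability to fit noise at every scale. The correlation argument behind it is borrowed from fingerprinting lower bounds in privacy (Bun, Ullman & Vadhan, 2014). We then show that an accurate criterion must give these approximations small penalties.

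Section 2 defines the criteria and the class. Section 3 gives the upper bounds, and Section 4 treats proper criteria. Section 5 studies approximations of the class, and Section 6 applies the results to general hypothesis spaces.

## 2. Information criteria and a class of stochastic rules

### 2.1. Information criteria

The range is $\{0,1\}$ and logarithms are natural. The *bias* of a rule $h$ is $b_h(x)=h(1\mid x)-1/2$. The *fair coin* is the rule with bias zero. Write $\|g\|_Q^2=\sum_xQ(x)g(x)^2$. The *error* of $h$ for a target $P$ is

$$d_H(P,h)=\sum_xQ(x)\sum_y\Big(\sqrt{P(y\mid x)}-\sqrt{h(y\mid x)}\Big)^2 .$$

With $d_{KL}$ denoting the Kullback-Leibler divergence averaged over $Q$, we have

$$\|b_h-b_P\|_Q^2\le d_H(P,h)\le d_{KL}(P,h)\le \tfrac{16}{3}\|b_h-b_P\|_Q^2, \tag{1}$$

where the last inequality assumes $|b_h|\le1/4$.

Given examples $(x_j,y_j)$, $j\le N$, put $s_j=2y_j-1$ and $z(x)=\sum_{j:x_j=x}s_j$. The *gain* of $h$ is its log-likelihood ratio against the fair coin,

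$$G(h)=\sum_j\ln\big(1+2s_jb_h(x_j)\big).$$

We call $G(h)-G(P^*)$ the *overfit* of $h$ for the target $P^*$. The following bounds hold term by term:

$$2\sum_js_jb_h(x_j)-K\sum_jb_h(x_j)^2\le G(h)\le2\sum_js_jb_h(x_j). \tag{2}$$

The upper bound always holds. The lower bound holds with $K=4$ if $|b_h|\le1/4$. It holds with $K=16B$ if all probabilities of $h$ are at least $e^{-B}$, where $B\ge1$. Indeed, $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, while for $u<-1/2$ the second condition gives $\ln(1+u)\ge-B\ge u-4Bu^2$.

**Definition 1 (Information criterion).** A *criterion* for sample size $N$ consists of a family $\mathcal H$ of rules and a penalty $f:\mathcal H\to[0,\infty)$. Both may depend on $N$, the desired accuracy and the target class, but not on the sample or on $Q$. The output is any $\hat h$ for which $f(\hat h)-G(\hat h)$ is within $1$ of the infimum. The criterion is:

- *proper* if $\mathcal H$ is contained in the target class;
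- *smoothed* if $h(y\mid x)\ge N^{-2}$ for all $h\in\mathcal H$, $x$ and $y$;
- a *partition criterion* if its hypotheses consist of a finite partition, from an arbitrary family, with any choice of cell probabilities from a set $\Gamma$, and $f$ depends only on the partition. Here every point of $[0,1]$ must be within $N^{-1/2}$ of $\Gamma$. □

Yamanishi's MDL algorithm, with any code and any adjustment parameter, is a smoothed partition criterion for $N\ge4$. Selection among partitions by AIC or BIC is also a partition criterion. We repeatedly use that, for every $h\in\mathcal H$,

$$f(\hat h)-f(h)\le G(\hat h)-G(h)+1. \tag{3}$$

A criterion is *$\epsilon$-accurate* on a class if, for every target in it and every $Q$, its error is less than $\epsilon$ with probability at least $1/2$. This is the $(\epsilon,\delta)$-criterion with $\delta=1/2$, except that outputs may lie outside the class.

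"With high probability" means with probability tending to one as $N\to\infty$, uniformly over the criteria and targets considered. Implicit constants depend only on $p$.

**Lemma 1.** Let $|b_{P^*}|\le1/4$ and let $Q$ have $k$ support points. With probability at least $0.9$, every rule $h$ satisfies

$$G(h)-G(P^*)\le8\sqrt{Nk}\,\|b_h-b_{P^*}\|_Q .$$

**Proof.** Let $W(x)=\sum_{j:x_j=x}s_j/P^*(y_j\mid x)$. Since $\ln u\le u-1$, the overfit is at most $\sum_xW(x)(b_h(x)-b_{P^*}(x))$. Each summand of $W(x)$ has conditional mean zero and second moment at most $16/3$. Hence $E\sum_xW(x)^2/Q(x)\le16Nk/3$. Apply the Markov and Cauchy-Schwarz inequalities. □

### 2.2. The class $C_p$

Fix $p>2$. For integers $D,T\ge2$, let $V=\{1,\dots,T\}^D$ and $\eta=\eta_D=D^{-1/p}$. A *line in direction $i$* consists of $T$ vertices of $V$ that differ only in coordinate $i$. Each vertex lies on $D$ lines, and two distinct lines share at most one vertex.

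An *array* $\sigma$ assigns a vector $\sigma_v\in\{-1,1\}^D$ to each vertex $v$. For a line $L$ in direction $i$, put

$$\Sigma_\sigma(L)=\sum_{v\in L}\sigma_{v,i}.$$

The *block* $\mathcal X_{D,T}$ is the finite set of all pairs

$$x_\sigma(L)=\big(L,\ \sigma|_{V\setminus L}\big).$$

Thus a point names a line and reveals the array everywhere off that line. The domain $\mathcal X$ is the disjoint union of all blocks and one further point $o$.

Let $S_\sigma=\{x_\sigma(L):L\text{ a line}\}$, and let $U_\sigma$ be the uniform distribution on $S_\sigma$. The *star* of $\sigma$ at $v$ consists of the $D$ points $x_\sigma(L)$ with $v\in L$. These points do not depend on $\sigma_v$. The *flats* of $\sigma$ are the empty set, the singletons in $S_\sigma$, the stars of $\sigma$, and $S_\sigma$ itself.

**Definition 2 (The class $C_p$).** Let $\operatorname{clip}$ denote projection onto $[-1/4,1/4]$. The class $C_p$ contains two kinds of rules.

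1. For each block, array $\sigma$ and flat $F$ of $\sigma$, the *block rule* $P_{\sigma,F}$ has bias $\operatorname{clip}(\eta\Sigma_\sigma(L))$ at each $x_\sigma(L)\in F$ and bias zero elsewhere.
2. For each $\theta\in[-1/4,1/4]$, the *two-cell rule* $P^\theta$ has bias zero at $o$ and bias $\theta$ elsewhere.

We write $P_\sigma$ for $P_{\sigma,S_\sigma}$ and $b_\sigma$ for its bias. □

Every rule in $C_p$ takes finitely many values, so it has finite partitioning.

The flats of an array are closed under intersection, and a chain of flats has at most four members. Hence each subset of $S_\sigma$ lies in a smallest flat, its *closure*, which is already the closure of at most three of its points. For $R\subseteq\mathcal X$ and $P=P_{\sigma,F}$, let $P^R$ be obtained by replacing $F$ with the closure of $F\cap R$. Then $P^R$ agrees with $P$ on $R$.

A *cube* is the family obtained by fixing $v$ and the array off $v$, taking $F$ to be the star at $v$, and varying $\sigma_v$. It has at most $2^D$ members, and their biases differ by at most $2\eta_D$ at each point.

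**Lemma 2.**

(a) If $\sigma\ne\sigma'$, then $S_\sigma\cap S_{\sigma'}$ is contained in a star.

(b) For $|R|\le n$, the rules $P^R$ are covered by at most $n^3$ individual rules, at most $n^2$ cubes, and the rules of $C_p$ whose bias vanishes outside a single point of $R$.

**Proof.** We have $x_\sigma(L)=x_{\sigma'}(L)$ exactly when $L$ contains every vertex where the arrays differ. This gives (a).

For (b), suppose the closure is $S_\sigma$. It is then generated by at most three points of $R$ whose lines have no common vertex, and these points determine $\sigma$. If the closure is a star at $v$, two points of $R$ determine $v$ and the array off $v$, hence a cube. All other flats have at most one point. □

## 3. Upper bounds on the error

The rates in the next theorem are the familiar ones for entropy exponent $p$. The algorithm follows the empirical-cover approach of Rakhlin et al. (2017) and Bilodeau et al. (2023).

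We use the bound of Barron and Cover (1991) in the form given by Barron, Huang, Li and Luo (2008). If $\sum_he^{-\ell(h)}\le1$, then the minimizer of $2\ell(h)-G(h)$ on $n$ examples satisfies

$$E\,d_H(P^*,\hat h)\le\min_h\{d_{KL}(P^*,h)+2\ell(h)/n\}. \tag{4}$$

**Theorem 1 (Rates attainable on $C_p$).**

(a) There is an algorithm with outputs in $C_p$ whose expected error is $O(N^{-2/(p+2)})$ and whose expected overfit is $O(N^{p/(p+2)})$, for all $Q$ and $P^*\in C_p$. On two-cell targets its expected error is $O(\ln N/N)$.

(b) Every algorithm has worst-case expected error $\Omega(N^{-2/(p+2)})$.

(c) ML over $C_p$ has expected error $O(N^{-1/p})$ for all $Q$ and $P^*\in C_p$. □

**Proof.** (a) Let $R$ consist of the first $n=\lfloor N/2\rfloor$ attribute vectors, and put $D_0=N^{p/(p+2)}$. Using Lemma 2(b), form $\mathcal H\subset C_p$ from:

- the individual rules;
- all members of the cubes with $D\le D_0$, and one member of each other cube;
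- for each point of $R$, a $1/N$-net of size $O(N)$ for the rules whose bias vanishes elsewhere;
- the rules $P^\theta$ with $N\theta$ an integer.

Then $\ln|\mathcal H|=O(D_0)$. Give half the code weight uniformly to the last group and half uniformly to the rest. Minimize $2\ell-G$ on the remaining examples.

Let $P^*=P_{\sigma,F}$. Among $n+1$ independent points, at most three lie in $F$ but outside the closure of the other sample points in $F$. By symmetry, the expected $Q$-measure of the set where $P^*$ and $(P^*)^R$ differ is at most $3/(n+1)$. Some member of $\mathcal H$ is uniformly within $2D_0^{-1/p}+1/N$ of $(P^*)^R$. By (1) and (4), the expected error is $O(D_0^{-2/p}+D_0/N)$, as claimed. For a two-cell target, (4) gives $O(\ln N/N)$.

Finally, $\mathcal H$ depends only on the attribute vectors. Given these, each fixed $h$ has overfit above $t$ with probability at most $e^{-t}$. A union bound gives the claim about overfit.

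(b) Take $T=3$ and $D=\lceil N^{p/(p+2)}\rceil$. Choose a star at $v$ such that the other two signs on each of its lines cancel, and let $Q$ be uniform on it. Its cube realizes all bias vectors in $\{-\eta,\eta\}^D$. Two such vectors differing in one coordinate give sample distributions with divergence $O(N\eta^2/D)=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that in this situation every estimator gets a constant expected fraction of the signs wrong. By (1), the expected error is $\Omega(\eta^2)$.

(c) The logarithmic loss is $4$-Lipschitz on $[1/4,3/4]$. By symmetrization and contraction, it suffices to show

$$E\sup_{P\in C_p}\sum_j\xi_jb_P(x_j)=O(N^{1-1/p})$$

for fixed points $x_j$ and independent uniform signs $\xi_j$.

Let $\xi(x)=\sum_{j:x_j=x}\xi_j$ and $\Xi^2=\sum_x\xi(x)^2$, so that $E\,\Xi\le\sqrt N$. Apply Lemma 2(b) to the sample. The individual rules and one representative of each cube contribute $O(\sqrt{N\ln N})$. The one-point and two-cell rules contribute $O(\sqrt N)$. Replacing a representative by another member of its cube adds at most

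$$2\eta_D\sqrt{\min(D,N)}\;\Xi\le2N^{1/2-1/p}\,\Xi .\qquad\square$$

By Markov's inequality, $C_p$ is statistically learnable in Yamanishi's sense.

## 4. Lower bound for proper criteria

**Theorem 2 (No proper criterion improves on the ML rate).** For all sufficiently large $N$, no proper criterion is $(N^{-1/p}/400)$-accurate on $C_p$. □

**Proof.** Put $D=N$ and $\epsilon=\eta/400$, and suppose a proper criterion is $\epsilon$-accurate. Call a hypothesis *admissible* unless it is a rule $P^\theta$ with $\theta^2>\epsilon$. Accuracy on the fair coin implies that admissible hypotheses exist. Let $f_0$ be the infimum of their penalties, and choose an admissible $h_0$ with $f(h_0)\le f_0+1$.

Let $T_0=\lceil\eta^{-1/2}/10\rceil$. A block rule has nonzero bias in only one block. We can therefore choose $T\in\{T_0,T_0+1\}$ so that $b_{h_0}^2\le\epsilon$ on $\mathcal X_{D,T}$. Put $a=\eta T$, so that $a^2\sim\eta/100$ and $(a-2\eta)^2/3>\epsilon$.

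Fix a vertex $v$. Consider the $2^D$ arrays with $\sigma_{u,i}=(-1)^i$ for all $u\ne v$. For a line $L$ in direction $i$, the bias $b_\sigma(x_\sigma(L))$ has sign $(-1)^i$ and magnitude $a$ or $a-2\eta$.

*These rules have small penalties.* Take target $P_\sigma$ and $Q=U_\sigma$. A two-cell rule fails to have the right sign on at least a third of $S_\sigma$. By Lemma 2(a), any block rule other than $P_\sigma$ has bias zero on at least half of $S_\sigma$. So only $P_\sigma$ has error below $\epsilon$, and it is output with probability at least $1/2$.

We have $E[s_j\mid x_j]=2b_\sigma(x_j)$, and both $|b_\sigma|$ and $|b_{h_0}|$ are at most $a$ on the block. By (2) and Chebyshev's inequality, $G(P_\sigma)-G(h_0)\le(12+o(1))a^2N$ with high probability. Some sample has both properties, so (3) gives

$$f(P_\sigma)\le f_0+13a^2N .$$

*They fit noise.* Now take the fair coin, with $Q$ uniform on the common star $u_1,\dots,u_N$ at $v$. Here $b_\sigma(u_i)=(-1)^i(a-\eta)+\eta\sigma_{v,i}$. With high probability at least $N/3$ points occur exactly once, so $\sum_i|z(u_i)|\ge N/3$. Choose $\sigma_{v,i}$ to agree in sign with $z(u_i)$. By (2), with high probability,

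$$G(P_\sigma)\ge2\eta N/3-5a^2N .$$

An output with error below $\epsilon$ is admissible. By (3), it must then satisfy

$$G(\hat h)\ge2\eta N/3-18a^2N-1\ge\eta N/3 .$$

A block rule with nonzero bias at two points of this star agrees with one of our $P_\sigma$ on the whole star, so its error exceeds $\epsilon$. Every other rule in $C_p$ has gain at most $|\sum_iz(u_i)|+\max_i|z(u_i)|$. Both terms have second moment at most $N$, so this is $o(\eta N)$ with high probability. Thus the error is at least $\epsilon$ with high probability, a contradiction. □

## 5. Approximations of the class

The usual remedy for slow convergence of ML is to replace the class by a coarser approximation. The next lemma shows why this is ineffective for $C_p$.

Put $A=\eta\sqrt T$. For a uniform array and any line $L$,

$$E(\eta\Sigma_\sigma(L))^2=A^2,\qquad E(\eta\Sigma_\sigma(L))^4\le3A^4. \tag{5}$$

Write $x_{\sigma,v,i}$ for the point in direction $i$ of the star of $\sigma$ at $v$.

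**Lemma 3 (Approximations retain the individual signs).** Let $A\le1/20$. Suppose real functions $g_\sigma$ satisfy $E_\sigma\|g_\sigma-b_\sigma\|_{U_\sigma}^2\le A^2/16$. Then, for independent uniform $\sigma,v,i$,

$$E\big[\sigma_{v,i}\,g_\sigma(x_{\sigma,v,i})\big]\ge\eta/2 .$$

**Proof.** Choosing $(v,i)$ is the same as choosing a uniform line $L$ and then a uniform vertex on it. With $w=\eta\Sigma_\sigma(L)$, the expectation therefore equals $E[w\,g_\sigma(x_\sigma(L))]/(\eta T)$. Since $w\operatorname{clip}(w)\ge w^2-16w^4$, (5) and the Cauchy-Schwarz inequality give

$$E[w\,g_\sigma(x_\sigma(L))]\ge A^2-48A^4-A^2/4\ge A^2/2 .$$

Divide by $\eta T=A^2/\eta$. □

The Rademacher average of a family $\mathcal G$ on points $u_1,\dots,u_D$ is

$$\operatorname{Rad}(\mathcal G)=E_\xi\sup_{g\in\mathcal G}\frac1D\sum_i\xi_ig(u_i).$$

Fixing $v$ and the array off $v$ fixes the star and leaves $\sigma_v$ uniform. Lemma 3 thus gives a star on which $\operatorname{Rad}(\{g_\sigma\})\ge\eta/2$.

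For large $D$, the choice $T=\lfloor1/(400\eta^2)\rfloor$ gives $1/25\le A\le1/20$. Consequently, any family that approximates each rule of $C_p$ within $1/100$, in each norm $\|\cdot\|_Q$, has Rademacher average at least $D^{-1/p}/2$ on some $D$ points. This is the order found for $C_p$ itself in Theorem 1(c).

We next show that such approximations must have small penalties. Given $\epsilon$, call $h$ *centered* if $b_h(o)^2\le2\epsilon$.

**Lemma 4 (Hypotheses of small penalty shatter a large set).** There is $c>0$ such that the following holds for all sufficiently large $N$ and $D$. Let $N^{-1/3}\le\epsilon\le10^{-5}$, and let a criterion be $\epsilon$-accurate on $C_p$. Let $h_0\in\mathcal H$ be centered, with all probabilities at least $e^{-B}$, where $B\ge1$. Put

$$\mathcal H'=\{h\in\mathcal H:\ h\text{ is centered and }f(h)\le f(h_0)+3\cdot10^4B\epsilon N\}.$$

Then there are $\theta\in[-1/4,1/4]$, $\beta\in[c\eta_D,1/8]$ and $Z\subseteq\mathcal X\setminus\{o\}$ with

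$$|Z|\ge\frac{c\,D^{1-2/p}}{\beta\ln^3D}$$

such that, for every $\xi:Z\to\{-1,1\}$, some $h\in\mathcal H'$ satisfies $\xi(x)(b_h(x)-\theta)\ge\beta$ on all of $Z$.

**Proof.** Take $T=\lfloor1/(400\eta^2)\rfloor$ and $\mu=10^4\epsilon$. For each $\sigma$, run the criterion with target $P_\sigma$ and $Q=\mu U_\sigma+(1-\mu)\delta_o$, where $\delta_o$ is the point mass at $o$.

With high probability, at most $2\mu N$ examples lie outside $o$, and $|z(o)|\le N^{0.6}$. Choose such a sample for which the output $h_\sigma$ has error below $\epsilon$. Then $h_\sigma$ is centered and $\|b_{h_\sigma}-b_\sigma\|_{U_\sigma}\le1/100\le A/4$.

Each example outside $o$ contributes at most $B$ to $G(h_\sigma)-G(h_0)$. By (2), those at $o$ contribute at most $2|z(o)|+8\epsilon N$ in total. Hence (3) gives $f(h_\sigma)\le f(h_0)+3B\mu N$, so $h_\sigma\in\mathcal H'$.

Clipping does not increase the distance to $b_\sigma$. By Lemma 3, the family $\mathcal G=\{\operatorname{clip}(b_{h_\sigma})\}$ has $\operatorname{Rad}(\mathcal G)\ge\eta/2$ on some star.

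Let $\mathcal N(t)$ be its covering number in the normalized Euclidean norm on that star. Let $\operatorname{fat}(t)$ be the largest number of star points having levels $r(x)$ such that, for every sign pattern $\xi$ on them, some $g\in\mathcal G$ satisfies $\xi(x)(g(x)-r(x))\ge t$. We use two known bounds for functions with values in $[-1,1]$:

$$\operatorname{Rad}(\mathcal G)\le4\alpha+\frac{12}{\sqrt D}\int_\alpha^1\sqrt{\ln\mathcal N(t)}\,dt,
\qquad
\ln\mathcal N(t)\le K_1\operatorname{fat}(c_1t)\ln\frac2t .$$

The first is the truncated Dudley bound (Srebro, Sridharan & Tewari, 2010). The second, with absolute constants $K_1,c_1>0$, is Theorem 1 of Mendelson and Vershynin (2003).

Take $\alpha=\eta/16$ and bound the integral by $\ln(1/\alpha)\sup_{\alpha\le t<1}t\sqrt{\ln\mathcal N(t)}$. We obtain some $t=\Omega(\eta)$ with

$$\operatorname{fat}(t)=\Omega\!\left(\frac{\eta^2D}{t^2\ln^3D}\right).$$

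The levels lie in $[-1/4,1/4]$, and $t\le1/4$. Split this interval into at most $1/t$ intervals of length at most $t$. Let $Z$ consist of the points whose levels lie in the most populated interval. Let $\theta$ be its midpoint and put $\beta=t/2$. The required inequalities hold for the clipped biases, and hence for the biases themselves. □

## 6. Lower bounds for general hypothesis spaces

### 6.1. Partition criteria

**Theorem 3 (Partition criteria do not learn $C_p$).** For all sufficiently large $N$, no partition criterion is $10^{-7}$-accurate on $C_p$. □

**Proof.** Suppose one is, and let $f_0=\inf f$. Choose a partition with penalty at most $f_0+1$. Give all its cells the same probability, within $N^{-1/2}$ of $1/2$, and call the resulting rule $h_0$.

Apply Lemma 4 with $B=1$. Since $p>2$, we can take $D$ so large that $|Z|\ge N$. Every member of $\mathcal H'$ has penalty at most $f_0+1+0.003N$.

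Take the fair coin, with $Q$ uniform on $N$ points of $Z$. With high probability $\sum_x|z(x)|\ge N/3$. Choose $h\in\mathcal H'$ with $b_h(x)>\theta$ where $z(x)>0$, and $b_h(x)<\theta$ at the other points of $Z$.

The set $\{b_h>\theta\}$ is a union of cells of $h$. Give those cells bias within $N^{-1/2}$ of $1/12$, and give the other cells bias within $N^{-1/2}$ of $-1/12$. The resulting hypothesis $h'$ has the same penalty as $h$. By (2),

$$G(h')\ge\frac N{18}-\frac N{36}-O(\sqrt N).$$

Then (3) gives $G(\hat h)\ge N/50$. By Lemma 1 and (1), the error is at least $400^{-2}>10^{-7}$ with probability at least $0.9-o(1)$. This is a contradiction. □

### 6.2. Criteria with a target-dependent guarantee

For a fixed two-cell model with a fixed code length, Theorem 1 of Yamanishi (1992) gives error $O(\ln N/N)$. The algorithm of Theorem 1(a) combines this rate with the optimal worst-case rate. For $p>6$, no smoothed criterion can do both.

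**Theorem 4 (Target-dependent versus worst-case accuracy).** Let $p>6$. For all sufficiently large $N$, no smoothed criterion is both $N^{-3/4}$-accurate on the two-cell rules $P^\theta$ and $\big(N^{-1/(p-2)}/\ln^3N\big)$-accurate on $C_p$. □

**Proof.** Suppose one is. Put

$$\epsilon=\frac{N^{-1/(p-2)}}{\ln^3N},\qquad B=2\ln N,\qquad D=\big\lceil N^{p/(p-2)}\ln^pN\big\rceil .$$

Then $\eta\sim N^{-1/(p-2)}/\ln N$ and $B\epsilon=o(\eta)$.

Centered hypotheses exist by accuracy. Choose one, $h_0$, whose penalty is within $1$ of the infimum over centered hypotheses. Lemma 4 gives $|Z|=\Omega(N\ln^{p-5}N/\beta)$. Since $p>6$, we may retain exactly $k=\lceil100BN/\beta\rceil$ points of $Z$.

Take target $P^\theta$. Let $Q$ put mass $1/2$ on $o$ and spread the rest uniformly over those $k$ points. Call an example in $Z$ *repeated* if another example has the same attribute vector. The expected number of repeated examples is at most $N^2/(4k)$. Hence, with probability at least $0.9-o(1)$, all of the following hold:

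- at most $\beta N/(40B)$ examples are repeated;
- at least $0.48N$ examples in $Z$ are not repeated;
- $|z(o)|\le N^{0.6}$.

On this event, choose $h\in\mathcal H'$ whose sign pattern matches the labels of all unrepeated examples in $Z$. Each such example contributes at least $\ln(1+4\beta/3)\ge\beta$ to $G(h)-G(P^\theta)$. Each repeated example contributes at least $-B$. By (2), the examples at $o$ contribute at least $-|z(o)|-8\epsilon N=-o(\beta N)$. Therefore

$$G(h)-G(P^\theta)\ge0.4\,\beta N .$$

If the output has error below $N^{-3/4}$, it is centered. Then $f(h)-f(\hat h)\le o(\beta N)$, and (3) shows that its overfit is at least $\beta N/4$. On the event of Lemma 1, its error is consequently at least

$$\frac{\beta^2N}{1024(k+1)}=\Omega\!\left(\frac{\beta^3}{B}\right)=\Omega\!\left(\frac{N^{-3/(p-2)}}{\ln^4N}\right).$$

This exceeds $N^{-3/4}$ because $p>6$. So the error is at least $N^{-3/4}$ with probability at least $0.8-o(1)$, a contradiction. □

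### 6.3. Criteria that do not overfit

The last theorem recovers the exact ML exponent for every $p>2$. The overfit it forces has the same order as the Rademacher sum in Theorem 1(c), and is polynomially larger than that in Theorem 1(a).

**Theorem 5 (Improving on ML requires overfitting).** For all sufficiently large $N$ and every smoothed criterion, there are $Q$ and $P^*\in C_p$ such that, with probability greater than $1/2$,

$$d_H(P^*,\hat h)\ge\frac{N^{-1/p}}{\ln^3N}\qquad\text{or}\qquad G(\hat h)-G(P^*)>\frac{N^{1-1/p}}{10}.\qquad\square$$

**Proof.** Put $D=N$, $B=2\ln N$, $\epsilon=\eta/\ln^3N$ and $T=\lfloor1/(\eta\ln^2N)\rfloor$. Then $A^2\sim\eta/\ln^2N$, so

$$\epsilon=o(A^2),\qquad BA^2\sqrt{\ln N}=o(\eta),\qquad B\sqrt N=o(\eta N).$$

Suppose that for every $Q$ and target, with probability at least $1/2$, the error is below $\epsilon$ and the overfit is at most $\eta N/10$.

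Let $U=E_\sigma U_\sigma$, which is the uniform distribution on the block, and put $Q_\sigma=(U_\sigma+U)/2$. Let $f_0$ be the infimum of $f(h)$ over hypotheses with $\|b_h\|_U^2\le2\epsilon$. Such hypotheses exist by accuracy on the fair coin. Choose one, $h_0$, with $f(h_0)\le f_0+1$.

*Approximations with small penalties.* Call $\sigma$ *regular* if

$$\|b_\sigma\|_{Q_\sigma}^2+\|b_{h_0}\|_{Q_\sigma}^2\le A^2\sqrt{\ln N}.$$

The bias $b_\sigma$ vanishes off $S_\sigma$, and $Q_\sigma\le U_\sigma$ on $S_\sigma$. The left side therefore has mean at most $A^2+2\epsilon$, so all but an $o(1)$ fraction of arrays are regular.

For a regular $\sigma$, take target $P_\sigma$ and distribution $Q_\sigma$. By (2),

$$E[G(P_\sigma)-G(h_0)]\le N\,E_{Q_\sigma}\big[4b_\sigma(b_\sigma-b_{h_0})+16B\,b_{h_0}^2\big]\le18BNA^2\sqrt{\ln N}.$$

The standard deviation is $O(B\sqrt N)$, so this difference is at most $o(\eta N)$ with high probability. By our supposition and (3), some output $h_\sigma$ has error below $\epsilon$ and satisfies

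$$f(h_\sigma)\le f_0+(1/10+o(1))\eta N. \tag{6}$$

For irregular $\sigma$, put $h_\sigma=h_0$, so that (6) still holds. By (5) and the Cauchy-Schwarz inequality, irregular arrays contribute $o(A^2)$ to $E_\sigma\|b_\sigma\|_{Q_\sigma}^2$. Hence

$$E_\sigma\|b_{h_\sigma}-b_\sigma\|_{Q_\sigma}^2=o(A^2),\qquad E_\sigma\|b_{h_\sigma}\|_{Q_\sigma}^2\le2A^2. \tag{7}$$

In particular, Lemma 3 applies to the functions $b_{h_\sigma}$.

*Fitting noise.* Choose $v$ and the array off $v$ uniformly. Draw $N$ examples with fair-coin labels. Each attribute vector is drawn uniformly from the star at $v$ with probability $1/2$, and from $U$ otherwise.

Let $z_i$ be the sum of the signs $s_j$ over draws of the first kind that fall on the $i$th star point. Exactly one such draw occurs with probability at least $1/4$, so $E|z_i|\ge1/4$. Complete the array by setting $\sigma_{v,i}=\operatorname{sign}z_i$, with ties broken by independent fair coins.

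The resulting pair $(\sigma,v)$ is uniform. It is independent of the numbers of draws at the star points, of the values $|z_i|$, and of the examples drawn from $U$. Averaging over $v$ turns the sampling distribution into $Q_\sigma$. Thus (2), (7) and Lemma 3 give

$$E\,G(h_\sigma)\ge2N\cdot\frac14\cdot\frac\eta2-32BNA^2=(1/4-o(1))\eta N .$$

Fix a star for which the conditional expectation is at least this large. This fixes $Q$. Changing one example changes $\max_\sigma G(h_\sigma)$ by at most $B$. By the bounded differences inequality, this maximum is at least $(1/4-o(1))\eta N$ with high probability.

An output with error below $\epsilon$ satisfies $\|b_{\hat h}\|_U^2\le2\epsilon$, so $f(\hat h)\ge f_0$. By (3) and (6), its gain is then at least $(1/4-1/10-o(1))\eta N>\eta N/10$. Under the fair co, gain equals overfit. This contradicts our supposition. □

## 7. Conclusion

For a binary class with bounded likelihood ratios, we have shown that no proper criterion improves on the ML rate, and that partition criteria do not learn at all. A smoothed criterion can attain the optimal rate only by overfitting and, when $p>6$, by giving up the target-dependent rate on two-cell rules. An MDL algorithm that first looks at the attribute vectors avoids all these losses.

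The following problems remain open.

(1) *Criteria not covered here.* We have not proved a worst-case lower bound beyond Theorem 1(b) for every improper criterion. In particular, we do not know whether a criterion that deliberately overfits, and accepts slower convergence on simple targets, can always attain the optimal rate. Theorems 4 and 5 also exclude hypotheses with extremely small probabilities.

(2) *The exact cost of a target-dependent guarantee.* Theorem 4 gives sample size exponent $p-2$, whereas ML has exponent $p$.

(3) *Natural classes.* The class $C_p$ was built for these proofs. It would be interesting to know whether bounded linear rules in a classical Banach space behave in the same way.
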